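\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\br}{\mathbb{R}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}

\begin{document}

\title{How Many Data Points Can Sparse Spectral Clustering Keep?\\ Tight Support Bounds and Spurious Local Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse spectral clustering (SSC) embeds $n$ data points as the rows of an $n\times C$ matrix $U$ with orthonormal columns, and adds the penalty $\lambda\|UU^\top\|_1$ in order to make $UU^\top$ block diagonal. The penalty can also be reduced by mapping data points to the origin, where their labels are lost. This paper determines how many points can survive. We prove that, whatever the value of $n$, every local minimizer of SSC has at most $C(C+1)/2+C/\lambda^2$ nonzero rows, up to a lower-order term. For regular graphs, $C/\lambda^2$ improves to $C/\lambda$. Each of these three terms has the best possible constant. The term $C(C+1)/2$ is caused by spurious local minimizers of the penalty itself. We construct such minimizers for every $C\ge7$, and for infinitely many $C$ we construct ones with exactly $C(C+1)/2$ nonzero rows. They attract the manifold proximal linear method, and they give rise to local minimizers that are not clusterings even for perfectly separated data and arbitrarily small $\lambda$. The upper bounds extend to multiple-kernel SSC.
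\end{abstract}

\section{Introduction}

Spectral clustering groups data in two steps: it computes a low-dimensional embedding from a similarity graph, and it then applies a method such as $K$-means to the embedded points \citep{ng2002}. Sparse spectral clustering (SSC) modifies the first step by a sparsity penalty \citep{lu2016,lu2018}. A multiple-kernel version is used to identify cell types in single-cell RNA sequencing data \citep{park2018,wang2020}.

Let $S$ be a symmetric nonnegative $n\times n$ similarity matrix with row sums $d_i>0$, and put
\[
D=\operatorname{Diag}(d_1,\dots,d_n),\qquad A=D^{-1/2}SD^{-1/2},\qquad L=I-A.
\]
For a number of clusters $C$ and a weight $\lambda>0$, the SSC problem is
\begin{equation}\label{SSC}
\min_{U\in\br^{n\times C}}\ \inp{L}{UU^\top}+\lambda\|UU^\top\|_1,\quad \text{s.t.}\quad U^\top U=I_C,
\end{equation}
where $\|\cdot\|_1$ is the entrywise $\ell_1$ norm. The $i$-th row $u_i\in\br^C$ of $U$ is the embedding of the $i$-th data point. \citet{wang2020} introduced the manifold proximal linear method (ManPL), which treats \eqref{SSC} without relaxation or smoothing, and proved that its limit points are stationary. It therefore matters what the local solutions of \eqref{SSC} look like.

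The penalty is meant to favor normalized cluster indicators. For the indicators of any partition of the data, $\|UU^\top\|_1=n$. For the indicators of a partition of only $N$ of the points, $\|UU^\top\|_1=N$. The penalty thus rewards zero rows. All points with $u_i=0$ receive the same label in the second step, so they are in effect discarded. Write
\[
N(U)=\#\{i: u_i\neq0\}.
\]
We ask the following question: \emph{how large can $N(U)$ be at a local minimizer of \eqref{SSC}?} To our knowledge it has not been considered before. A comparison of objective values does not answer it, because tiny rows cost very little and because a local minimizer may have a large objective value.

{\bf Our contributions} are as follows.
\begin{enumerate}
\item[(i)] We prove a bound on $N(U)$ that holds at every local minimizer and does not involve $n$. We also give a bound that holds at every stationary point (Section~\ref{sec:bound}).
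\item[(ii)] We show that the penalty has sharp local minimizers that are not clusterings, for every $C\ge7$, and that they trap ManPL (Section~\ref{sec:rigid}).
\item[(iii)] We show that the largest possible value of $N(U)$ is $\Theta(C^2+C/\lambda^2)$ over all graphs and $\Theta(C^2+C/\lambda)$ over regular graphs. We determine the leading constant whenever one of the two terms dominates (Section~\ref{sec:tight}).
\item[(iv)] We extend the upper bounds to multiple-kernel SSC (Section~\ref{sec:mk}).
\end{enumerate}

{\bf Notation.} A projection always means an orthogonal projection matrix. We write $P=UU^\top$ and $F(P)=\inp{L}{P}+\lambda\|P\|_1$. The map $U\mapsto UU^\top$ is continuous and open onto the set of rank-$C$ projections, so $U$ is a local minimizer of \eqref{SSC} exactly when $P$ is a local minimizer of $F$ on that set. Strictness of a minimizer always refers to $P$. We use $J_m$ (or $J$) for the all-ones matrix, $\|\cdot\|_2$ for the spectral or Euclidean norm, and $\sgn(P)$ for the entrywise sign, with $\sgn(0)=0$. A graph is regular if all $d_i$ are equal. Finally, $D_C=C(C+1)/2$.

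\section{A Bound on the Number of Nonzero Rows for SSC}\label{sec:bound}

Earlier work on \eqref{SSC} is mostly algorithmic. \citet{lu2016} relax the set of projections to its convex hull, and they leave open when the model produces a reasonable clustering. \citet{lu2018} and \citet{kume2023} smooth the penalty, and \citet{wang2020} linearize $UU^\top$ inside it. For the different penalty $\|U\|_1$, \citet{chen2026} study how a given zero pattern meets the Stiefel manifold. In sparse regression, by contrast, a support bound is classical: the lasso has a solution with no more nonzero coefficients than observations \citep{tibshirani2013}. Our first theorem is a result of this kind for all local minimizers of \eqref{SSC}.

The matrix $A$ is symmetric and entrywise nonnegative, and $\|A\|_2\le1$. The upper bounds use no other property of it. Define
\begin{equation}\label{theta}
\kappa=\max_j\sum_iA_{ij},\qquad \theta=\min\Big\{\frac{\kappa}{\lambda},\ \frac1{\lambda^2}\Big\}.
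\end{equation}
We have $\kappa\le(\max_id_i/\min_id_i)^{1/2}$, and $\kappa=1$ for regular graphs.

\begin{theorem}\label{thm:main}
Every local minimizer $U$ of \eqref{SSC} satisfies
\begin{equation}\label{main}
N(U)\le \frac{C(C+1)}2+C\theta+2C\sqrt{\min\{\theta,C\}}.
\end{equation}
If $\lambda>A_{ij}$ for all $i\ne j$, then $N(U)\le C(C+1)/2$.
\end{theorem}

The last term of \eqref{main} is negligible compared with the sum of the first two as soon as $C$ or $\theta$ is large. All proofs are in the appendix.

The proof rescales the rows of $U$. If $\sum_ih_iu_iu_i^\top=0$, then the rows $\sqrt{1+th_i}\,u_i$ form a feasible matrix, and the penalty is a concave function of $t$. Such rescalings are studied in frame theory \citep{kutyniok2013}. \citet{davies1978} combined them with convexity to bound the number of outcomes of an optimal quantum measurement, and the second assertion of Theorem~\ref{thm:main} follows that pattern. For small $\lambda$, the Laplacian term can destroy the concavity. We show that it can do so only in about $C\theta$ directions. The reason is that the columns of $P$ lie in a $C$-dimensional subspace, and such a subspace has total $\ell_1$ sensitivity at most $C$ in the sense of \citet{langberg2010}. The argument is constructive: whenever \eqref{main} fails, some rescaling of the rows strictly decreases the objective.

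For example, take a regular graph, $C=3$, and the value $\lambda=5\times10^{-3}$ that appears in the experiments of \citet{wang2020}. Then no local minimizer keeps more than $616$ points. Their synthetic data sets have $n\le200$ and lie below this limit, but a data set of $10^5$ cells would lose more than $99\%$ of its points.

In general, suppose that each true class has at most $pn$ points, where $p<1$. A labeling that gives equal rows equal labels then misclassifies at least $(1-p)n-N(U)$ points. Hence, for fixed $C$ and $p$, a sequence of local minimizers can have vanishing error rate only if $\lambda=O(n^{-1/2})$. If $\kappa$ is bounded, it needs $\lambda=O(1/n)$.

Nonconvexity is essential here. On a vertex-transitive graph, averaging over automorphisms gives a solution of the convex relaxation of \citet{lu2016} whose diagonal entries all equal $C/n$.

We next consider stationary points. We call $U$, or $P$, \emph{stationary} if $L+\lambda Z$ commutes with $P$ for some symmetric $Z$ with $|Z_{ij}|\le1$ and $Z_{ij}P_{ij}=|P_{ij}|$ for all $i,j$. This is the first-order condition of \citet{wang2020}, written in terms of $P$, and every local minimizer satisfies it. A stationary point can keep all $n$ points, as the constant vector does on a regular graph when $C=1$. It must then pay for nearly all of them in the penalty.

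\begin{theorem}\label{thm:stat}
Every stationary point $U$ of \eqref{SSC} satisfies
\[
N(U)\le\|P\|_1+\frac{(\kappa+1)C}{\lambda}\qquad\text{and}\qquad N(U)\le2\|P\|_1+\frac{2C}{\lambda}+\frac{C}{\lambda^2}.
\]
In particular, every global minimizer satisfies
\[
N(U)\le C\min\Big\{1+\frac{\kappa+2}{\lambda},\ 2+\frac4\lambda+\frac1{\lambda^2}\Big\}.
\]
\end{theorem}

The bound for global minimizers is linear in $C$. The quadratic term in \eqref{main} can therefore be necessary only if there are local minimizers very different from the global ones.

\section{Rigid Projections and Spurious Local Minimizers}\label{sec:rigid}

Since $\|P\|_1\ge\Tr(P)=C$, the global minimizers of the penalty are the diagonal projections. \citet{cahill2019} call $\|P\|_1-C$ the total coherence and study its maximizers. They observe that it is unchanged when $P$ is replaced by $I-P$, and that it increases when a row of $U$ is split into two parallel rows.

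There are reasons to expect the penalty to have no other local minimizers. For a related sparsity criterion, the entrywise $\ell_4$ norm on the orthogonal group, every local maximizer is a signed permutation \citep{jin2026}. Moreover, the expectation is correct for $C\le2$. Indeed, Theorem~\ref{thm:main} with $L=0$ settles $C=1$. For $C=2$ it reduces the problem to $n\le3$, where we can pass to $I-P$. We now show that the expectation fails for larger $C$.

\begin{definition}
A projection $P$ is \emph{balanced} if $\sgn(P)$ commutes with $P$. It is \emph{rigid} if $Y=0$ is the only symmetric matrix such that
\begin{equation}\label{rigid}
Y=PY+YP,\qquad Y_{ij}=0\ \text{ whenever }P_{ij}=0.
\end{equation}
\end{definition}

The first equation in \eqref{rigid} describes the tangent space of the set of projections at $P$. Rigidity thus means that every first-order motion of $P$ destroys one of its zeros. Both properties pass from $P$ to $P\oplus I_k\oplus0_l$.

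\begin{theorem}\label{thm:local}
Let $P$ be a balanced and rigid projection of size $K\times K$ and rank $C$.
\begin{enumerate}
\item[(i)] There is $c>0$ such that $\|P'\|_1\ge\|P\|_1+c\|P'-P\|_F$ for all projections $P'$ near $P$. Hence $P$ is a strict local minimizer of \eqref{SSC} for every graph on $K$ vertices with $\|L\|_F<c\lambda$.
\item[(ii)] Consider a regular graph with exactly $K$ connected components, each consisting of $m$ consecutively numbered vertices. Then $P\otimes J_m/m$ is a strict local minimizer of \eqref{SSC} for all sufficiently small $\lambda>0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:exist}
There are balanced and rigid projections of the following two kinds.
\begin{enumerate}
\item[(i)] One of size $21$ and rank $7$, with $\|P\|_1=35$, which is not block diagonal under any permutation.
\item[(ii)] One of size $C(C+1)/2$ and rank $C$, with no zero row and with $\|P\|_1=C(2C-7)$, whenever $C\ge72$ and a Steiner system $S(2,9,C+1)$ exists.
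\end{enumerate}
\end{theorem}

A Steiner system $S(2,9,v)$ is a family of $9$-element subsets of a $v$-element set, called blocks, such that each pair of points lies in exactly one block. The projective plane of order $8$ gives $v=73$, and the lines of $\bF_9^k$ give $v=9^k$. By the theorem of \citet{wilson1975}, such a system exists for all sufficiently large $v\equiv1,9\pmod{72}$.

It follows that the penalty has non-global local minimizers whenever $C\ge7$ and $n\ge C+14$, and that their value can be $2C-7$ times the optimum. Part (ii) of Theorem~\ref{thm:local} shows that they are not confined to large $\lambda$. Suppose that the data consist of $21$ disjoint cliques of equal size and that we ask for $C=7$ clusters. For every small $\lambda$, SSC then has a strict local minimizer that links all $21$ cliques into a single irreducible block.

These minimizers also affect the algorithm. For a fixed $t>0$, ManPL computes
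\[
V(U)=\operatorname*{argmin}_{V:\ U^\top V+V^\top U=0}\ \inp{2LU}{V}+\lambda\|UU^\top+UV^\top+VU^\top\|_1+\frac1{2t}\|V\|_F^2,
\]
and obtains $U^{k+1}$ by retracting $\alpha_kV(U^k)$, where $\alpha_k\in(0,1]$ comes from a line search. The objective is nonincreasing, and every limit point is stationary \citep[Algorithm~1 and Theorem~2.1]{wang2020}.

\begin{proposition}\label{prop:trap}
Let $P$ be a strict local minimizer of \eqref{SSC}. If $U^0(U^0)^\top$ is close enough to $P$, then the iterates of ManPL satisfy $U^k(U^k)^\top\to P$.
\end{proposition}

\section{Tightness of the Bound}\label{sec:tight}

Let $N^*(C,\lambda)$ be the largest value of $N(U)$ over all $n$, all graphs, and all local minimizers of \eqref{SSC}. Define $N^*_{\rm reg}(C,\lambda)$ in the same way for regular graphs.

\begin{theorem}\label{thm:tight}
The following lower bounds hold.
\begin{enumerate}
\item[(i)] If $\lambda\le1/2$, then $N^*_{\rm reg}(C,\lambda)\ge C/\lambda$ and $N^*(C,\lambda)\ge(1-\lambda)C/\lambda^2$. Both bounds are witnessed by unique global minimizers.
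\item[(ii)] For every $\lambda>0$ and every $C$ as in Theorem~\ref{thm:exist}(ii), $N^*_{\rm reg}(C,\lambda)\ge C(C+1)/2$. For all sufficiently large $C$, $N^*_{\rm reg}(C,\lambda)\ge C(C+1)/2-72C$.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:main} and the trivial bound $N(U)\ge C$, this answers our question.

\begin{corollary}
Uniformly in $C\ge1$ and $\lambda>0$,
\[
N^*(C,\lambda)=\Theta(C^2+C/\lambda^2),\qquad N^*_{\rm reg}(C,\lambda)=\Theta(C^2+C/\lambda).
\]
Moreover, $N^*\sim C/\lambda^2$ when $C\lambda^2\to0$, and $N^*_{\rm reg}\sim C/\lambda$ when $C\lambda\to0$. As $C\to\infty$, we have $N^*\sim C^2/2$ when $C\lambda^2\to\infty$, and $N^*_{\rm reg}\sim C^2/2$ when $C\lambda\to\infty$. If $\lambda>1$ and $C$ is as in Theorem~\ref{thm:exist}(ii), then both quantities equal $C(C+1)/2$.
\end{corollary}

\section{Extension to Multiple-Kernel SSC}\label{sec:mk}

The multiple-kernel model of \citet{park2018} and \citet{wang2020} starts from normalized Laplacians $L^{(\ell)}=I-A^{(\ell)}$, $\ell=1,\dots,T$. It minimizes
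\begin{equation}\label{MK}
\sum_{\ell=1}^Tw_\ell\inp{L^{(\ell)}}{UU^\top}+\lambda\|UU^\top\|_1+\rho\sum_{\ell=1}^Tw_\ell\log w_\ell
\end{equation}
over matrices $U$ with $U^\top U=I_C$ and probability vectors $w$. For fixed $w$, this is \eqref{SSC} with $A=\sum_\ell w_\ell A^{(\ell)}$, which is again symmetric and nonnegative with $\|A\|_2\le1$. Learning the weights therefore does not raise the limit.

\begin{corollary}
Let $\kappa$ be the largest column sum among $A^{(1)},\dots,A^{(T)}$, and define $\theta$ by \eqref{theta}. For all $T$ and $\rho$, every local minimizer $(U,w)$ of \eqref{MK} satisfies \eqref{main}, and every stationary point satisfies the first two bounds of Theorem~\ref{thm:stat}.
\end{corollary}

\section{Conclusion}

We showed that the number of data points kept by a local minimizer of SSC is bounded in terms of $C$ and $\lambda$ alone, and we determined the bound. In practice, a value of $\lambda$ tuned on a small data set cannot be carried over to a much larger one. We also showed that the penalty has spurious local minimizers that attain the bound exactly. Three questions remain open: whether the penalty has spurious local minimizers for $3\le C\le6$, whether the last term of \eqref{main} can be removed, and whether randomly initialized ManPL avoids the stationary points that violate \eqref{main}.

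\appendix

\section{Preliminaries}

The three lemmas of this section are standard, and we include their short proofs. The first is the Auerbach basis argument used in $\ell_1$ sampling \citep{dasgupta2009,langberg2010}.

\begin{lemma}\label{lem:sens}
Let $P$ have rank $C$, and put $b_i=\sum_j|P_{ij}|$. There are $\sigma_1,\dots,\sigma_n\ge0$ such that $\sum_j\sigma_j=C$ and $|P_{ij}|\le b_i\sigma_j$ for all $i,j$.
\end{lemma}

\begin{proof}
Fix a determinant form on the row space of $P$. Choose $v^1,\dots,v^C$ in that space, each of unit $\ell_1$ norm, that maximize its absolute value. If $v=\sum_ac_av^a$, then Cramer's rule and maximality give $|c_a|\le\|v\|_1$. Hence $|v_j|\le\sigma_j\|v\|_1$ with $\sigma_j=\sum_a|v^a_j|$. Apply this to the rows of $P$.
\end{proof}

\begin{lemma}\label{lem:quad}
Let $P$ and $P+E$ be projections, and let $M$ be a symmetric matrix that commutes with $P$. Then $E-PE-EP=E^2$ and $|\inp{M}{E}|\le\|M\|_2\|E\|_F^2$.
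\end{lemma}

\begin{proof}
The identity follows by expanding $(P+E)^2=P+E$. Multiplying it by $M(I-2P)$ and taking traces gives $\Tr(ME)=\Tr(M(I-2P)E^2)$. The bound follows because $I-2P$ is orthogonal and $E^2\succeq0$.
\end{proof}

\begin{lemma}\label{lem:modp}
Let $p$ be a prime. Suppose that a finite $p$-group permutes the unknowns of a homogeneous linear system with integer coefficients, and that this action permutes the equations. If the only solution over $\bF_p$ fixed by the group is zero, then the only real solution is zero.
\end{lemma}

\begin{proof}
If there is a nonzero real solution, then there is an integer solution with coprime entries, and hence a nonzero solution over $\bF_p$. The number of solutions over $\bF_p$ is then divisible by $p$. Every orbit that is not a fixed point has size divisible by $p$, so zero is not the only fixed solution.
\end{proof}

\section{Proofs}

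\subsection{The Upper Bounds (Theorems \ref{thm:main} and \ref{thm:stat})}

In this subsection, $N=N(U)$ and indices range over the nonzero rows of $U$. We take $b_i$ and $\sigma_j$ from Lemma~\ref{lem:sens}, and note that $b_i\ge P_{ii}>0$. We will use
\begin{equation}\label{amgm}
A_{ij}\le\frac\lambda2+\frac{A_{ij}^2}{2\lambda},\qquad \sum_iA_{ij}^2\le\|A\|_2^2\le1.
\end{equation}
Let $\mathcal H=\{h\in\br^N:\sum_ih_iu_iu_i^\top=0\}$. Then $\dim\mathcal H\ge N-D_C$.

\begin{lemma}\label{lem:second}
If $U$ is a local minimizer and $h\in\mathcal H$, then
\[
\sum_{i,j}(\lambda-A_{ij})|P_{ij}|(h_i-h_j)^2\le0.
\]
\end{lemma}

\begin{proof}
For small $|t|$, the matrix with rows $\sqrt{1+th_i}\,u_i$ is feasible. Its objective value is
\[
\sum_{i,j}\big(L_{ij}P_{ij}+\lambda|P_{ij}|\big)\sqrt{(1+th_i)(1+th_j)},
\]
which is a smooth function of $t$. The square root equals $1+\frac t2(h_i+h_j)-\frac{t^2}8(h_i-h_j)^2+O(t^3)$. At a local minimizer the total coefficient of $t^2$ is nonnegative. Finally, $L_{ij}P_{ij}\ge-A_{ij}|P_{ij}|$ for $i\ne j$.
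\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose first that $\lambda>A_{ij}$ for all $i\ne j$, and let $h\in\mathcal H$. By Lemma~\ref{lem:second}, $h_i=h_j$ whenever $P_{ij}\ne0$. Hence, for each $j$,
\[
0=\sum_ih_iu_iu_i^\top u_j=h_j\sum_iu_iu_i^\top u_j=h_ju_j.
\]
Thus $\mathcal H=\{0\}$ and $N\le D_C$. This covers the case $\theta<1$, because $A_{ij}\le\min\{\kappa,1\}$. From now on we assume that $\theta\ge1$ and $m:=N-D_C>0$.

If $\theta=\kappa/\lambda$, put $a_{ij}=A_{ij}/\lambda$, so that $\lambda-A_{ij}=\lambda(1-a_{ij})$. Otherwise put $a_{ij}=A_{ij}^2/\lambda^2$, so that $\lambda-A_{ij}\ge\frac\lambda2(1-a_{ij})$ by \eqref{amgm}. In both cases $\sum_ia_{ij}\le\theta$, and Lemma~\ref{lem:second} gives
\begin{equation}\label{compare}
\frac12\sum_{i,j}|P_{ij}|(h_i-h_j)^2\le\frac12\sum_{i,j}a_{ij}|P_{ij}|(h_i-h_j)^2,\qquad h\in\mathcal H.
\end{equation}
Substitute $g_i=\sqrt{b_i}\,h_i$. The left side becomes $g^\top(I-B)g$, where $B_{ij}=|P_{ij}|/\sqrt{b_ib_j}$. The right side becomes $g^\top Mg$ for a symmetric matrix $M\succeq0$. Lemma~\ref{lem:sens} yields
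\begin{gather*}
\Tr(M)=\sum_{i\ne j}a_{ij}\frac{|P_{ij}|}{b_i}\le\sum_j\sigma_j\sum_ia_{ij}\le C\theta,\qquad
\Tr(B)=\sum_i\frac{P_{ii}}{b_i}\le C,\\
\|B\|_F^2=\sum_{i,j}\frac{|P_{ij}|}{b_i}\,\frac{|P_{ij}|}{b_j}\le\sum_j\sigma_j\sum_i\frac{|P_{ij}|}{b_j}\le C.
\end{gather*}
By \eqref{compare}, the quadratic form of $I-B-M$ is nonpositive on a subspace of dimension $m$. Let $\Pi$ be the projection onto this subspace. Then
\[
m\le\Tr(\Pi M)+\Tr(\Pi B)\le C\theta+\Tr(\Pi B).
\]
We estimate the last term in two ways. First, $I-\Pi$ has rank $D_C\le C^2$, so
\[
\Tr(\Pi B)=\Tr(B)-\Tr((I-\Pi)B)\le C+\sqrt{D_CC}\le2C\sqrt C.
\]
Second, $\Tr(\Pi B)\le\sqrt{mC}$, so $y=m/C$ satisfies $y\le\theta+\sqrt y$. This implies $\sqrt y\le1+\sqrt\theta\le2\sqrt\theta$, and hence $m\le C\theta+2C\sqrt\theta$. The two estimates together give \eqref{main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stat}]
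Stationarity gives $(\lambda Z-A)P=P(\lambda Z-A)P$. We have $(ZP)_{ii}=b_i$, $(PZP)_{ii}\le b_i^2$, and $|(PAP)_{ii}|\le P_{ii}$. Comparing diagonal entries and dividing by $b_i$, we obtain
\[
\lambda\le\lambda b_i+\sigma_i+\sum_jA_{ij}\frac{|P_{ij}|}{b_i}.
\]
The last sum is at most $\sum_jA_{ij}\sigma_j$. By \eqref{amgm}, it is also at most $\frac\lambda2+\frac1{2\lambda}\sum_jA_{ij}^2\sigma_j$. Summing over $i$ gives the first two bounds. For a global minimizer, $L\succeq0$ and comparison with a diagonal projection give $\lambda\|P\|_1\le F(P)\le C(1+\lambda)$, and the last bound follows.
\end{proof}

\subsection{Local Minimality (Theorem \ref{thm:local} and Proposition \ref{prop:trap})}

\begin{proof}[Proof of Theorem \ref{thm:local}]
(i) Let $E=P'-P$, and let $\eta$ be the sum of $|E_{ij}|$ over the zero entries of $P$. Since $P$ is balanced, Lemma~\ref{lem:quad} gives
\begin{equation}\label{growth}
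\|P'\|_1\ge\inp{\sgn(P)}{P'}+\eta\ge\|P\|_1+\eta-\|\sgn(P)\|_2\|E\|_F^2.
\end{equation}
By rigidity, $E\mapsto\eta+\|E-PE-EP\|_F$ is a norm on symmetric matrices. By Lemma~\ref{lem:quad}, there is thus a constant $\beta$ such that $\|E\|_F\le\beta(\eta+\|E\|_F^2)$. For small $E$, \eqref{growth} now gives the first claim with $c=1/(2\beta)$. The second follows from $|\inp LE|\le\|L\|_F\|E\|_F$.

(ii) Let $n=Km$ and $\tilde P=P\otimes J_m/m$. This projection is balanced. The projection onto $\ker L$ is $\Pi=I_K\otimes J_m/m$, and $\Pi\tilde P=\tilde P$. Choose $\gamma>0$ with $L\succeq\gamma(I-\Pi)$. For a projection $P'=\tilde P+E$, define $\eta$ as above using the zeros of $\tilde P$, and put $\xi=\|(I-\Pi)E\|_F$. Then $\inp L{\tilde P}=0$ and $\inp L{P'}\ge\gamma\|(I-\Pi)P'\|_F^2=\gamma\xi^2$.

A symmetric matrix $E$ with $\xi=0$ has the form $Y\otimes J_m/m$. The rigidity of $P$ therefore shows that $\xi+\eta+\|E-\tilde PE-E\tilde P\|_F$ is a norm on symmetric matrices. As in part (i), there is a constant $\beta'$, independent of $\lambda$, such that $\|E\|_F^2\le\beta'(\xi^2+\eta^2)$ when $P'$ is near $\tilde P$. Applying \eqref{growth} to $\tilde P$, we get
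\[
F(P')-F(\tilde P)\ge(\gamma-\lambda n\beta')\xi^2+\lambda\eta(1-n\beta'\eta).
\]
If $\lambda<\gamma/(n\beta')$, the right side is positive for all $P'\ne\tilde P$ near $\tilde P$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:trap}]
We first show that $P$ is an isolated stationary point. Let $P_1$ be stationary with multiplier $Z$. For any projection $P_2$, Lemma~\ref{lem:quad} gives
\[
F(P_2)\ge\inp{L+\lambda Z}{P_2}\ge F(P_1)-(2+\lambda n)\|P_2-P_1\|_F^2.
\]
If $P_2$ is also stationary, the same holds with the roles exchanged. Hence $F$ is constant along every differentiable curve of stationary points. The stationary set is semialgebraic. If $P$ were not isolated in it, the curve selection lemma \citep{bochnak1998} would give a nonconstant such curve starting at $P$. This contradicts strict minimality.

Choose $r>0$ so that $P$ is the only stationary point and the only minimizer of $F$ in the closed $r$-ball around $P$. The map $V(\cdot)$ is continuous, because it minimizes a jointly continuous and uniformly strongly convex function over a continuously varying subspace. It vanishes at stationary points, and so on the compact set $\{U:UU^\top=P\}$. Hence there is $r'\in(0,r)$ such that a step taken from the $r'$-ball ends in the $r$-ball. Let $F_1>F(P)$ be the infimum of $F$ over projections whose distance from $P$ lies in $[r',r]$. By monotonicity, the iterates never leave the neighborhood $\{P':\|P'-P\|_F<r',\ F(P')<F_1\}$ once they are in it. Their limit points are stationary, and therefore equal $P$.
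\end{proof}

\subsection{The Example of Rank Seven (Theorem \ref{thm:exist}(i))}

We identify $7\times7$ circulant matrices with polynomials in $z$ modulo $z^7-1$. Transposition is the substitution $z\mapsto z^{-1}$, and we write $[k]=z^k+z^{-k}$. Block indices $\alpha$ range over $\{1,2,4\}$ and are read modulo $7$. Let $X$ be the $21\times7$ matrix obtained by stacking the circulants
\[
p_\alpha=1+z+z^2+z^4-2z^\alpha,\qquad\alpha\in\{1,2,4\}.
\]
Up to scaling, the rows of $X$ are roots of $E_7$, and the matrix $W$ below is a signed graph with two eigenvalues. Such graphs have their own literature \citep{stanic2020}, and we do not claim that the configuration is new. What we need is its rigidity.

Multiplying out gives $p_1(z)p_1(z^{-1})=4+2[2]-2[1]$ and $p_2(z)p_1(z^{-1})=2z+2z^4$. Since $p_\alpha(z^2)=p_{2\alpha}(z)$, it follows that $X^\top X=12I$ and $XX^\top=4I+2W$, where the symmetric matrix $W$ has blocks
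\[
W_{\alpha,\alpha}=[2\alpha]-[\alpha],\qquad W_{2\alpha,\alpha}=z^\alpha+z^{4\alpha}.
\]
Thus $P=(2I+W)/6$ is a projection of rank $7$. It is balanced because $\sgn(P)=I+W$. The graph of $W$ is connected and $8$-regular, so $P$ is irreducible and $\|P\|_1=21\cdot10/6=35$.

The system \eqref{rigid} says that $WY+YW=2Y$ and that $Y$ is supported within the support of $I+W$. Cyclic shifts preserve this system. By Lemma~\ref{lem:modp}, it suffices to consider symmetric solutions over $\bF_7$ with circulant blocks:
\[
Y_{\alpha,\alpha}=y_\alpha+a_\alpha[2\alpha]-b_\alpha[\alpha],\qquad Y_{2\alpha,\alpha}=c_\alpha z^\alpha+(s_\alpha-c_\alpha)z^{4\alpha}.
\]
The $(1,1)$ block of the equation is
\[
2([2]-[1])Y_{1,1}+s_1(2+[3])+s_4(2+[2])=2Y_{1,1}.
\]
Comparing the coefficients of $[1]$, $[3]$, $[2]$ and $1$, in this order, gives
\[
y_1=-a_1,\qquad s_1=2b_1,\qquad 2(y_1+b_1)+s_4=2a_1,\qquad 4(a_1+b_1)+2s_1+2s_4=2y_1.
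\]
The other diagonal blocks give the same equations with all indices multiplied by $2$ or by $4$. In particular, $s_4=2b_4$. The third and fourth equations now read $2a_1=b_1+b_4$ and $6a_1+8b_1+4b_4=0$. Hence $11b_1+7b_4=0$, that is, $b_1=0$ in $\bF_7$. Likewise $b_2=b_4=0$, and so all $a_\alpha$, $y_\alpha$ and $s_\alpha$ vanish.

The $(2,1)$ block of the equation then becomes
\[
c_1([3]-[1]-2)(z-z^4)+W_{2,4}Y_{4,1}+Y_{2,4}W_{4,1}=0.
\]
The $(2,4)$ blocks involve only $z^{-1}$ and $z^{-2}$, and the $(4,1)$ blocks involve only $z^{-2}$ and $z^{-4}$. Their products have no constant term, so the constant term of the left side is $-2c_1$. Thus $c_1=0$, and likewise $c_2=c_4=0$. This proves that $P$ is rigid. \qed

\subsection{The Extremal Examples (Theorem \ref{thm:exist}(ii))}

Let $v=C+1\ge73$ and fix an $S(2,9,v)$. Identify each block, in any way, with the field $\bF_9=\bF_3[\iota]$, where $\iota^2=-1$. A \emph{square} is a subset of a block of the form
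\[
\{q_0,q_1,q_2,q_3\},\qquad q_k=c+\iota^kd,\quad d\ne0.
\]
Its \emph{diagonals} are $\{q_0,q_2\}$ and $\{q_1,q_3\}$, and its other four pairs are \emph{sides}. This is well defined, because the center $c$ is the sum of the four points. Each pair of points $\{a,b\}$ is a diagonal of exactly one square, which we denote by $Q(ab)$.

On each square we place the two orthogonal vectors
\begin{equation}\label{vectors}
(e_{q_0}-e_{q_2})+(e_{q_1}-e_{q_3}),\qquad (e_{q_0}-e_{q_2})-(e_{q_1}-e_{q_3})
\end{equation}
of $\br^v$. Up to sign and order, they do not depend on the choice of $q_0$. Let $X$ be the matrix whose rows are all these vectors. It has $\binom v2=D_C$ rows. We index the rows by the vectors themselves, and write $Q_x$ for the support of $x$. For each square $Q$,
\begin{equation}\label{pair}
\sum_{y:\,Q_y=Q}yy^\top=2\sum_{\{a,b\}:\,Q(ab)=Q}(e_a-e_b)(e_a-e_b)^\top.
\end{equation}
Hence $X^\top X=2(vI-J)$, and $P=XX^\top/(2v)$ is a projection of rank $C$ with no zero row. We prove that it is balanced and rigid.

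\begin{lemma}\label{lem:inter}
For distinct points $a,b,c$, the number $\mu=|Q(ab)\cap Q(ac)|$ equals $2$ if the three points lie in one block and $a+b+c\ne0$ there. It equals $1$ otherwise. In particular, $\mu$ is symmetric in $a,b,c$, and distinct squares share at most two points. Moreover, each pair of points is a side of exactly two squares.
\end{lemma}

\begin{proof}
Distinct blocks share at most one point, so we may work in one block. By translation, assume that $a=0$. The element $g=1+\iota$ generates $\bF_9^*$, and
\[
Q(0b)=b\cdot\{0,\,1,\,-1-\iota,\,-1+\iota\}=b\cdot\{0,\,g^0,\,g^5,\,g^7\}.
\]
The nonzero differences of $\{0,5,7\}$ modulo $8$ are $1,2,3,5,6,7$, and each occurs once. Therefore $Q(0b)$ and $Q(0c)$ share exactly one nonzero point unless $c=g^4b=-b$, in which case they share none. Every square through $0$ has the form $Q(0b)$. A point $c\neq0$ lies in $Q(0b)$ for exactly three values of $b$, one of which is $b=c$. This gives the remaining claims.
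\end{proof}

\begin{lemma}
We have $\sgn(P)P=(2v-9)P$. Hence $P$ is balanced and $\|P\|_1=C(2C-7)$.
\end{lemma}

\begin{proof}
Fix $x$ and put $Q=Q_x$. If $Q_y\ne Q$ meets $Q$, then the two squares share one or two points, so $\sgn\inp xy=\inp xy/|Q\cap Q_y|$. By \eqref{pair},
\[
\sum_y\sgn\inp xy\,y=x+Mx,\qquad M=\sum_{\{c,d\}}\frac{2}{|Q\cap Q(cd)|}(e_c-e_d)(e_c-e_d)^\top,
\]
where the last sum is over pairs such that $Q(cd)\ne Q$ and $Q(cd)$ meets $Q$. Let $\{a,b\}$ be a diagonal of $Q$. Only the pairs $\{a,c\}$ and $\{b,c\}$ with $c\notin\{a,b\}$ contribute to $M(e_a-e_b)$. By Lemma~\ref{lem:inter}, these two pairs have the same weight $2/\mu$. We have $\mu=2$ for six points $c$ and $\mu=1$ for the other $v-8$. Therefore
\[
M(e_a-e_b)=\sum_{c\notin\{a,b\}}\frac2\mu\big((e_a-e_c)-(e_b-e_c)\big)=(2v-10)(e_a-e_b).
\]
By \eqref{vectors}, $Mx=(2v-10)x$. Thus $\sgn(P)X=(2v-9)X$, which gives the identity. Transposing it shows that $\sgn(P)$ commutes with $P$, and taking its trace gives $\|P\|_1$.
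\end{proof}

\begin{lemma}\label{lem:indep}
The matrices $xx^\top$, as $x$ ranges over the rows of $X$, are linearly independent.
\end{lemma}

\begin{proof}
Fix a block. For a pair $\{a,b\}$ in it, the equation $\sum_xh_xx(a)x(b)=0$ involves only the $36$ vectors of that block. We show that these equations force the $36$ coefficients to vanish. The translations of $\bF_9$ form a $3$-group that permutes the unknowns and the equations. By Lemma~\ref{lem:modp}, we may assume that $h$ is translation invariant and takes values in $\bF_3$.

Say that $\{a,b\}$ has direction $k\in\bZ/4\bZ$ if $a-b=\pm g^k$. The nine pairs of a given direction form one orbit. Say that $x$ has class $k$ if the two sides on which $x(a)x(b)=1$ have direction $k$. Its other two sides then have direction $k+2$, its diagonals have directions $k\pm1$, and $x(a)x(b)=-1$ on these four pairs. The nine vectors of a given class form one orbit. Writing $h_k$ for their common coefficient, we obtain the equations
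\[
2h_k-h_{k+1}-2h_{k+2}-h_{k+3}=0,\qquad k\in\bZ/4\bZ.
\]
This integer circulant matrix has eigenvalues $-2,4,2,4$. Its determinant $-64$ is nonzero modulo $3$, so $h=0$.
\end{proof}

\begin{lemma}
The projection $P$ is rigid.
\end{lemma}

\begin{proof}
Let $Y$ be a symmetric solution of \eqref{rigid}. We represent $Y$ by a motion of the rows of $X$, and restrict this motion in three steps.

\emph{Step 1: each vector moves within its own square.} Let $\mathcal I$ be the space of $D_C\times v$ matrices whose row $x$ is supported on $Q_x$ for every $x$. Consider all representations
\[
Y=(\Theta+\Delta)X^\top+X(\Theta+\Delta)^\top,\qquad\Theta\in\mathcal I.
\]
One is given by $\Theta=0$ and $\Delta=YX/(2v)$. Choose one that minimizes $\|\Delta\|_F$. We may add to $\Delta$ any element of $\mathcal I$, any matrix with constant rows, or any $XK$ with $K$ skew-symmetric, and still have a representation. So $\Delta$ is orthogonal to all such matrices. This means that each row $\Delta_x$ vanishes on $Q_x$ and sums to zero, and that $X^\top\Delta$ is symmetric. With $R=\Delta X^\top$, we obtain
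\begin{equation}\label{lower}
\|R+R^\top\|_F^2=2\|R\|_F^2+2\Tr\big((X^\top\Delta)^2\big)\ge4v\|\Delta\|_F^2.
\end{equation}
If $Q_x$ and $Q_y$ are disjoint, then the $(x,y)$ entries of $Y$ and of $\Theta X^\top+X\Theta^\top$ vanish, and hence so does that of $R+R^\top$. Using \eqref{pair}, we get
\begin{equation}\label{upper}
\|R+R^\top\|_F^2\le4\sum_x\ \sum_{y:\,Q_y\cap Q_x\ne\emptyset}\inp{\Delta_x}{y}^2
=8\sum_x\ \sum_{\{c,d\}:\,Q(cd)\cap Q_x\ne\emptyset}\big(\Delta_x(c)-\Delta_x(d)\big)^2.
\end{equation}
Fix $x$. The pairs with an endpoint in $Q_x$ contribute $4\|\Delta_x\|_2^2$ to the last inner sum. For any other pair $\{c,d\}$ in that sum, there is $a\in Q_x$ such that $\{a,c\}$ is a side of $Q(cd)$. By Lemma~\ref{lem:inter}, each $c$ therefore lies in at most $8$ such pairs, and these pairs contribute at most $16\|\Delta_x\|_2^2$. Combining \eqref{lower} and \eqref{upper} gives $4v\|\Delta\|_F^2\le160\|\Delta\|_F^2$. Since $v>40$, we conclude that $\Delta=0$.

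\emph{Step 2: each vector is only rescaled.} Write $\Theta_x(a)=h_x(a)x(a)$ for $a\in Q_x$. Then
\[
Y_{xy}=\sum_{a\in Q_x\cap Q_y}x(a)y(a)\big(h_x(a)+h_y(a)\big).
\]
For distinct $a,b\in Q_x$, put $\omega_x(a,b)=x(a)x(b)(h_x(a)-h_x(b))$. Suppose that $Q_x\ne Q_y$ both contain $a$ and $b$, and that $x(a)x(b)=-y(a)y(b)$. The two squares share no other point, so $\inp xy=0$. Hence $Y_{xy}=0$, which says exactly that $\omega_x(a,b)=\omega_y(a,b)$.

The pair $\{a,b\}$ lies in three squares. On $Q(ab)$, both vectors have $x(a)x(b)=-1$. On each of the other two squares, one vector has product $+1$ and the other has product $-1$. Each of the two vectors with product $+1$ is thus linked by the above equality to both vectors on $Q(ab)$, and to the vector with product $-1$ on the remaining square. These links connect all six vectors, so $\omega_x(a,b)=\omega(a,b)$ does not depend on $x$.

Now apply the identity $h_x(q_0)-h_x(q_2)=(h_x(q_0)-h_x(q_1))+(h_x(q_1)-h_x(q_2))$ to the two vectors in \eqref{vectors}. It gives
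\[
-\omega(q_0,q_2)=\omega(q_0,q_1)-\omega(q_1,q_2),\qquad
-\omega(q_0,q_2)=-\omega(q_0,q_1)+\omega(q_1,q_2).
\]
Thus $\omega(q_0,q_2)=0$. Every pair is a diagonal of some square, so $\omega$ vanishes identically. Each function $h_x(\cdot)$ is therefore a constant $h_x$.

\emph{Step 3: no rescaling is possible.} With $H=\operatorname{Diag}(h_x)$, we have shown that $Y=2v(HP+PH)$. The equation $Y=PY+YP$ implies $PYP=0$, so $PHP=0$. Since $PX=X$, this gives $\sum_xh_xxx^\top=X^\top HX=0$. By Lemma~\ref{lem:indep}, $H=0$, and hence $Y=0$.
\end{proof}

This completes the proof of Theorem~\ref{thm:exist}.

\subsection{The Lower Bounds (Theorem \ref{thm:tight})}

\begin{proof}[Proof of Theorem \ref{thm:tight}]
(i) Take $C$ disjoint copies of a graph with normalized similarity matrix $A_0$. Suppose that the largest eigenvalue of $A_0-\lambda J$ is simple and has a positive unit eigenvector $u$. Every projection $P$ of rank $C$ satisfies
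\[
F(P)\ge C-\inp{I_C\otimes(A_0-\lambda J)}{P}.
\]
The right side is minimized only at $P=I_C\otimes uu^\top$, and equality holds there. So this $P$ is the unique global minimizer, and it has no zero row.

For the regular case, take a clique without loops on $m=\lceil1/\lambda\rceil$ vertices. Then
\[
A_0-\lambda J=\Big(\frac1{m-1}-\lambda\Big)J-\frac1{m-1}I,
\]
which has the required property because $m-1<1/\lambda$.

For the general case, take a star with $m=\lceil(1-\lambda)/\lambda^2\rceil-1\ge1$ leaves and unit edge weights, and add a loop of weight $m\lambda/(1-\lambda)$ at the center. The matrix $A_0$ has entry $\lambda$ at the center and entries $\sqrt{(1-\lambda)/m}$ on the edges. So $A_0-\lambda J$ annihilates the vectors that are supported on the leaves and sum to zero. In the orthonormal basis formed by the center and the normalized indicator of the leaves, its remaining part is
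\[
\begin{pmatrix}0&\sqrt{1-\lambda}-\lambda\sqrt m\\ \sqrt{1-\lambda}-\lambda\sqrt m&-\lambda m\end{pmatrix}.
\]
The off-diagonal entry is positive. Hence there is exactly one positive eigenvalue, and it has a positive eigenvector. The star has $m+1\ge(1-\lambda)/\lambda^2$ vertices, as required.

(ii) Let $P$ be given by Theorem~\ref{thm:exist}(ii). The graph $S=I+\varepsilon J$ is regular, and its Laplacian tends to zero with $\varepsilon$. By Theorem~\ref{thm:local}(i), $P$ is a local minimizer for small $\varepsilon$, which proves the first claim. For any sufficiently large $C$, Wilson's theorem gives an admissible rank $C'$ with $C-72\le C'\le C$. The same argument then applies to $P\oplus I_{C-C'}$, where $P$ has rank $C'$. This projection has at least $D_{C'}\ge D_C-72C$ nonzero rows.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bochnak et~al.(1998)]{bochnak1998}
J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

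\bibitem[Cahill and Casazza(2019)]{cahill2019}
J.~Cahill and P.~G. Casazza. Optimal Parseval frames: Total coherence and total volume. \emph{arXiv:1910.01733}, 2019.

\bibitem[Chen and Huang(2026)]{chen2026}
S.~Chen and W.~Huang. From manifold identification to Newton acceleration on intersections: Sparse Stiefel optimization. \emph{arXiv:2607.12877}, 2026.

\bibitem[Dasgupta et~al.(2009)]{dasgupta2009}
A.~Dasgupta, P.~Drineas, B.~Harb, R.~Kumar, and M.~W. Mahoney. Sampling algorithms and coresets for $\ell_p$ regression. \emph{SIAM Journal on Computing}, 38(5):2060--2078, 2009.

\bibitem[Davies(1978)]{davies1978}
E.~B. Davies. Information and quantum measurement. \emph{IEEE Transactions on Information Theory}, 24(5):596--599, 1978.

\bibitem[Jin(2026)]{jin2026}
D.~Jin. Local maxima of the entrywise $\ell_4$ norm on the orthogonal group. \emph{arXiv:2607.12431}, 2026.

\bibitem[Kume and Yamada(2023)]{kume2023}
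K.~Kume and I.~Yamada. A variable smoothing for nonconvexly constrained nonsmooth optimization with application to sparse spectral clustering. \emph{arXiv:2309.11940}, 2023.

\bibitem[Kutyniok et~al.(2013)]{kutyniok2013}
G.~Kutyniok, K.~A. Okoudjou, F.~Philipp, and E.~K. Tuley. Scalable frames. \emph{Linear Algebra and its Applications}, 438(5):2225--2238, 2013.

\bibitem[Langberg and Schulman(2010)]{langberg2010}
M.~Langberg and L.~J. Schulman. Universal $\varepsilon$-approximators for integrals. In \emph{ACM-SIAM Symposium on Discrete Algorithms}, pages 598--607, 2010.

\bibitem[Lu et~al.(2016)]{lu2016}
C.~Lu, S.~Yan, and Z.~Lin. Convex sparse spectral clustering: Single-view to multi-view. \emph{IEEE Transactions on Image Processing}, 25(6):2833--2843, 2016.

\bibitem[Lu et~al.(2018)]{lu2018}
C.~Lu, J.~Feng, Z.~Lin, and S.~Yan. Nonconvex sparse spectral clustering by alternating direction method of multipliers and its convergence analysis. In \emph{AAAI Conference on Artificial Intelligence}, 2018.

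\bibitem[Ng et~al.(2002)]{ng2002}
A.~Y. Ng, M.~I. Jordan, and Y.~Weiss. On spectral clustering: Analysis and an algorithm. In \emph{Advances in Neural Information Processing Systems}, pages 849--856, 2002.

\bibitem[Park and Zhao(2018)]{park2018}
S.~Park and H.~Zhao. Spectral clustering based on learning similarity matrix. \emph{Bioinformatics}, 34(12):2069--2076, 2018.

\bibitem[Stani\'c(2020)]{stanic2020}
Z.~Stani\'c. Spectra of signed graphs with two eigenvalues. \emph{Applied Mathematics and Computation}, 364:124627, 2020.

\bibitem[Tibshirani(2013)]{tibshirani2013}
R.~J. Tibshirani. The lasso problem and uniqueness. \emph{Electronic Journal of Statistics}, 7:1456--1490, 2013.

\bibitem[Wang et~al.(2020)]{wang2020}
Z.~Wang, B.~Liu, S.~Chen, S.~Ma, L.~Xue, and H.~Zhao. A manifold proximal linear method for sparse spectral clustering with application to single-cell RNA sequencing data analysis. \emph{arXiv:2007.09524}, 2020.

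\bibitem[Wilson(1975)]{wilson1975}
R.~M. Wilson. An existence theory for pairwise balanced designs, III: Proof of the existence conjectures. \emph{Journal of Combinatorial Theory, Series A}, 18(1):71--79, 1975.

\end{thebibliography}

\end{document}
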